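\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BI}{\mathbb{I}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\reg}{\widehat{\mathcal{F}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dev}{dev}

\title{The Price of the Stem Sample:\\ A Cube Root Law for Resampled Confidence Regions\\ in Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact confidence regions for the regression function of binary classification can be built by ranking the observed labels among $m-1$ label vectors simulated from each candidate model, where all candidates share one stem sample of random numbers. A bounded $m$ is enough for testing one candidate. We show that it is not enough for the region, and we determine how large $m$ has to be. For every model class with Le Cam radius $\eps$ on the given inputs, we construct a region with radius of order $\eps+(\eps^2/m)^{1/3}$, and we exhibit convex classes on which no ranking function does better. Thus, order $1/\eps$ resamples are always sufficient, and in general necessary, to reach radius of order $\eps$. For averages of the regression function, such as misclassification probabilities, we determine the optimal distribution-free accuracy for every convex class bounded away from $\pm1$, up to logarithmic factors, in terms of its fat-shattering dimension. With $n$ observations and pseudo-dimension $d$, the worst case is $n^{-1/2}+m^{-1/2}(d/n)^{3/4}$. Finally, we show that resampling randomized residuals instead of labels keeps the coverage exact and removes the cube root term for every model class.
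\end{abstract}

\section{Introduction}

In binary classification, the conditional expectation of the label given the input describes everything that can be predicted about the label. A point estimate of this regression function does not say how far it can be trusted. For that we need a confidence region, preferably one whose level is correct for every sample size and every input distribution.

Tam\'as and Cs\'aji \cite{TC}, extending \cite{CT} and the Sign-Perturbed Sums method \cite{CCW}, obtain such regions by inverting Monte Carlo tests. Each candidate function generates $m-1$ artificial label vectors, and it is kept if the observed labels do not stand out among them. The random numbers that drive the simulation, called the stem sample, are drawn once and reused for all candidates. The coverage is exact for any way of ranking the datasets, and \cite{TC} studies the uniform consistency of a least squares ranking on classes of finite pseudo-dimension. Random numbers are shared in the same way by maximized Monte Carlo tests \cite{Duf} and by simulation-based inference for privatized data \cite{AW}.

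This leaves two basic questions. Can such regions be as small as the best confidence regions of any kind, and how many resamples does that take? Earlier results suggest that a bounded number should do. The power lost by a Monte Carlo test of a single hypothesis is controlled by $m$ and the level \cite{Hope,Joc}. Simulation estimators in fixed dimension are root-$n$ consistent with a fixed number of draws \cite{PP}. Sign-Perturbed Sums regions for linear regression shrink at the parametric rate with fixed $m$ \cite{SC}. A recent paper \cite{Zhao} bounds the simulation budget needed for honest critical values in the presence of nuisance parameters. We are not aware of a result that gives the smallest attainable region as a function of $m$, when the test statistic can be chosen freely.

In this paper we answer both questions. We call a region of the above type a rank region. Our results are as follows.
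\begin{enumerate}
\item Let $\eps$ be the radius that solves Le Cam's local entropy equation for the class on the given inputs. There is a rank region with radius of order
\[
\eps+(\eps^2/m)^{1/3},
\]
and on an explicit convex class no rank region is smaller (Theorems \ref{thm:upper} and \ref{thm:lower}). The two bounds match up to constants. A problem with optimal radius $n^{-1/2}$ can need order $\sqrt n$ resamples, and then a bounded number only gives $n^{-1/3}$.
\item For weighted averages of the regression function, we find the optimal distribution-free accuracy of rank regions for each convex class with values in $[-1/2,1/2]$, up to logarithmic factors (Theorems \ref{thm:avgupper} and \ref{thm:avglower}). Up to these factors, a bounded $m$ gives root-$n$ intervals for all classes of pseudo-dimension $d$ exactly when $d\lesssim n^{1/3}$. For H\"older classes it does so exactly when the smoothness is at least the input dimension.
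\item The cube root loss is not caused by exactness or by simulation as such. If randomized residuals are resampled instead of labels, radius of order $\eps$ is reached for every class with the smallest $m$ that the level allows (Theorem \ref{thm:residual}).
\end{enumerate}
The lower bounds come from one observation. A region has to exclude all distant candidates at once, including those that happen to fit the stem sample. We select such a candidate so that its artificial labels are exchangeable, or nearly so, with the observed ones, even when the candidate itself is revealed. No ranking function can detect it.

Several ingredients are borrowed. Least squares over a net and the local entropy radius go back to Le Cam and Birg\'e \cite{LC,Bir}. The cubic cost of moving a vector across many random thresholds appears in the work of Dirksen, Mendelson and Stollenwerk on hyperplane tessellations \cite{DMS}. The exponent $3/4$ is that of the Bahadur remainder \cite{Bah}, and conditions of the form $d^3\ll n$ are familiar for estimators with nonsmooth scores \cite{HS}. Those results concern particular embeddings or estimators, whereas our lower bounds hold for every ranking function. The randomized residuals are those of Dunn and Smyth \cite{DS}.

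\section{Binary Classification}

We observe inputs $X_1,\dots,X_n$ from a measurable space $\mathbb X$ and a label vector $Y\in\{-1,+1\}^n$. Two assumptions are in force throughout.
\begin{itemize}
\item[\textbf{A1}] Given the inputs, the labels are independent, and $Y_i$ has mean $f^*(X_i)$.
\item[\textbf{A2}] The regression function $f^*$ belongs to a known class $\CF$ of functions $\mathbb X\to[-1,1]$.
\end{itemize}
Unless an input distribution is mentioned, the inputs are arbitrary and probabilities are conditional on them. In particular, all upper bounds apply to i.i.d.\ samples. Some lower bounds use one more assumption.
\begin{itemize}
\item[\textbf{A3}] The class $\CF$ is convex, and its members take values in $[-1/2,1/2]$.
\end{itemize}

We also write $f$ for the vector with coordinates $f_i=f(X_i)$, and $K\subseteq[-1,1]^n$ for the set of these vectors as $f$ ranges over $\CF$. The Euclidean norm is $\|\cdot\|$, and $\|f\|_n=\|f\|/\sqrt n$. The \emph{radius} of a region $\reg\subseteq\CF$ is
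\[
\rad(\reg)=\sup\{\|f-f^*\|_n: f\in\reg\},
\]
with $\sup\emptyset=0$. Probabilities of non-measurable events are outer probabilities. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on the level. Their values may change from line to line.

\section{Resampling for Classification}

We recall the framework of \cite{TC}. Fix $\alpha\in(0,1/2]$ and an integer $m$ such that $r=\alpha m$ is a positive integer. The stem sample consists of independent variables $U_{ij}$, $i\in[n]$, $j\in[m-1]$, uniform on $(-1,1)$ and independent of the data. Its $j$th column is $U_j$. A candidate $f$ generates the label vectors $Y_j(f)$ with coordinates
\[
Y_{ij}(f)=\sign(f_i+U_{ij}).
\]
We put $Y_0(f)=Y$. To break ties, $Y_j(f)$ is tagged with $\pi(j)$, where $\pi$ is an independent uniform permutation of $\{0,\dots,m-1\}$.

\begin{definition}[rank region]
A ranking function is a map $\psi$ from $m$-tuples to $[m]$ which is symmetric in its last $m-1$ arguments, and which takes different values when different elements of a tuple are put in the first place. A rank region is a set
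\[
\reg=\big\{f\in\CF:\ \psi_f\big((Y_j(f),\pi(j))_{j=0}^{m-1}\big)\le m-r\big\},
\]
where each $\psi_f$ is a ranking function that may depend on $f$, on the class and on the inputs.
\end{definition}

Accepting any other set of $m-r$ ranks gives the same family of regions, after the ranks are renamed. The least squares and nearest neighbor regions of \cite{TC} are rank regions. The next fact follows from \cite[Lemma 1]{CT}.

\begin{lemma}\label{lem:rank}
If $m$ exchangeable vectors, tagged by an independent uniform permutation, are passed to a ranking function, then the rank is at most $m-r$ with probability exactly $1-\alpha$.
\end{lemma}

Hence every rank region satisfies $\PP(f^*\in\reg)=1-\alpha$. Our constructions sort reference variables $Z_j(f)=T(Y_j(f),f)$ in increasing order, with ties broken by $\pi$. For such a ranking,
\begin{equation}\label{eq:accept}
f\in\reg\quad\Longrightarrow\quad Z_j(f)\ge Z_0(f)\ \text{ for at least $r$ indices } j\in[m-1].
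\end{equation}
The lower bounds do not assume this form.

\section{The Radius of Rank Regions}

\subsection{The Le Cam Radius}

A set is $\delta$-separated if its pairwise $\|\cdot\|_n$ distances exceed $\delta$. Let $B(z,\delta)$ be the closed $\|\cdot\|_n$ ball.

\begin{definition}[Le Cam radius]
A number $\eps\ge n^{-1/2}$ is admissible if, for all $z\in\RR^n$ and $\delta\ge\eps$, every $\delta/2$-separated subset of $K\cap B(z,\delta)$ has at most $e^{n\eps^2}$ points. The Le Cam radius $\eps^*$ is the infimum of the admissible numbers.
\end{definition}

This is the classical benchmark; see \cite{LC,Bir}, and \cite{Ney,LYN} for convex classes. We record its lower bound property in the form we need.

\begin{proposition}\label{prop:minimax}
Assume A3, and let $K$ have $\|\cdot\|_n$ diameter at least $n^{-1/2}$. For any confidence region with coverage at least $1/2$ on $\CF$, there is $f^*\in\CF$ with $\PP(\rad(\reg)\ge\eps^*/32)\ge1/4$.
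\end{proposition}

\subsection{The Cube Root Law}\label{sec:cube}

Let $\eps$ be admissible, and let $\CN$ be a maximal $2\eps$-separated subset of $K$. For $y\in\RR^n$, let $\hat f(y)$ be a point of $\CN$ closest to $y$, with a fixed rule for ties. We use this estimator in the point estimator based construction of \cite{TC}. That is, $\reg^{(1)}$ is the rank region with reference variables
\[
Z_j(f)=\|f-\hat f(Y_j(f))\|_n .
\]

\begin{theorem}\label{thm:upper}
For every class, all inputs and every admissible $\eps$, the region $\reg^{(1)}$ has coverage exactly $1-\alpha$, and
\[
\PP\big(\rad(\reg^{(1)})>\rho\big)\le 2e^{-cn\rho^2}\qquad\text{for all }\ \rho\ge C_\alpha\big(\eps+(\eps^2/m)^{1/3}\big).
\]
\end{theorem}

No bound on the pseudo-dimension is needed. To see that the second term cannot be improved, write $\bar f=n^{-1}\sum_if_i$ and consider the convex set of nearly constant vectors
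\[
K_\eps=\big\{f\in[-1/2,1/2]^n:\ \|f-\bar f\,\|_n\le\eps\big\}.
\]

\begin{theorem}\label{thm:lower}
Let $0<\eps\le1/2$, let $K\supseteq K_\eps$, and let $f^*$ vanish on the inputs. Then every rank region satisfies
\[
\PP\Big(\rad(\reg)\ge\tfrac14\big(\eps+(\eps^2/m)^{1/3}\big)\Big)\ge\frac38 .
\]
\end{theorem}

The proofs are in Appendices \ref{app:upper} and \ref{app:lower}. The two theorems match, because $8\eps$ is admissible for $K_\eps$ when $\eps\ge1/(2\sqrt n)$. Indeed, for $\delta\ge8\eps$ the means of $\delta/2$-separated points of $K_\eps$ differ by more than $\delta/4$, so at most nine such points fit into a ball of radius $\delta$. Consequently, $m\asymp1/\eps$ resamples are enough to reach radius of order $\eps$ for every class, and fewer are not enough for $K_\eps$.

\subsection{Example: Linear Models and Sobolev Classes}

Let $\mathbb X$ be the unit ball of a Hilbert space, and let $f(x)=t+\langle\theta,x\rangle$ with $|t|\le1/2$ and $\|\theta\|\le1/2$. On orthonormal inputs, $K$ contains $K_\eps$ with $\eps=1/(2\sqrt n)$, and $8\eps$ is admissible by the argument above. The mean of the labels estimates $f^*$ with error of order $n^{-1/2}$. Yet the best rank region has worst case radius of order
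\[
n^{-1/2}+(nm)^{-1/3}.
\]

Next, let the inputs form a regular grid of $n$ points in $[0,1]^k$. Consider the discrete Sobolev class of functions with $|f|\le1/2$ and
\[
n^{-1}\sum (f(x)-f(x'))^2\le n^{-2/k},
\]
where the sum runs over the edges of the grid. Projection onto Laplacian eigenvectors estimates $f^*$ with error of order $n^{-1/(k+2)}$ \cite{SWT}. The Laplacian has norm at most $4k$, so the class contains $K_\eps$ with $\eps=n^{-1/k}/(2\sqrt k)$. For bounded $m$, Theorem \ref{thm:lower} gives radius at least of order $n^{-2/(3k)}$. This is polynomially larger than the estimation error whenever $k\ge5$.

\section{Averages of the Regression Function}

A region is often used to bound a single number. For weights $v\in[-1,1]^n$, let
\[
L(f)=\frac1n\sum_{i=1}^nv_if_i,\qquad \dev(\reg)=\sup\{|L(f)-L(f^*)|:f\in\reg\}.
\]
If $v_i$ is the prediction of a fixed classifier at $X_i$, then $(1-L(f^*))/2$ is its misclassification probability, averaged over the inputs. Hoeffding's inequality gives an interval of length $O(n^{-1/2})$ around $L(Y)$ for any class, so any excess over this order is a cost of the rank region. Note that checking whether a value belongs to $L(\reg)$ is a maximized Monte Carlo test \cite{Duf}.

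\subsection{The Optimal Accuracy}

\begin{definition}[fat-shattering dimension]
Distinct points $x_1,\dots,x_D$ are $w$-shattered if there are levels $z_1,\dots,z_D$ such that, for each $\sigma\in\{\pm1\}^D$, some $f\in\CF$ has $\sigma_k(f(x_k)-z_k)\ge w$ for all $k$. Let $d_n(w)$ be the largest $D\le n$ for which such points exist, or zero if there are none.
\end{definition}

The cost turns out to be
\begin{equation}\label{eq:Delta}
\Delta_{n,m}=\sup_{0<w\le1}\ \min\bigg\{w,\ \Big(\frac{w\,d_n(w)}{nm}\Big)^{1/2},\ \frac1{\sqrt m}\Big(\frac{d_n(w)}n\Big)^{3/4}\bigg\}.
\end{equation}
We write $\ell=\log(en)$.

\begin{theorem}\label{thm:avgupper}
For every class, all inputs and all weights, there is a rank region $\reg^{(2)}$ such that, for every $f^*\in\CF$, with probability at least $0.9$,
\begin{align*}
\dev(\reg^{(2)})&\le C_\alpha\,\ell^3\big(n^{-1/2}+\Delta_{n,m}\big),\\
\rad(\reg^{(2)})&\le C_\alpha\,\ell\Big(n^{-1/2}+\sup_{w>0}\min\big\{w,\sqrt{d_n(w)/n}\big\}\Big).
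\end{align*}
\end{theorem}

\begin{theorem}\label{thm:avglower}
Assume A3 and $d_n(n^{-1/2})\ge1$, and let $v_i=1$ for all $i$. There is a distribution $Q$ such that, with i.i.d.\ inputs from $Q$, every rank region satisfies
\[
\PP\Big(\dev(\reg)\ge c\,\ell^{-2}\big(n^{-1/2}+\Delta_{n,m}\big)\Big)\ge\frac14
\]
for some $f^*\in\CF$.
\end{theorem}

The proofs are in Appendices \ref{app:avgupper} and \ref{app:avglower}. The radius bound in Theorem \ref{thm:avgupper} does not involve $m$. This is consistent with Theorem \ref{thm:lower}, since the fat-shattering dimension describes the least favorable inputs, while the Le Cam radius describes the inputs at hand.

\subsection{Example: Parametric, H\"older and Unrestricted Classes}

Conclusions about regions in this subsection are up to powers of $\ell$.

If $\CF$ has pseudo-dimension $d\le n$, then $d_n(w)\le d$, so $\Delta_{n,m}\le m^{-1/2}(d/n)^{3/4}$. This order is attained by the model with $d$ strata and a free value in $[-1/2,1/2]$ on each. Under the complexity assumption of \cite{TC}, the worst case accuracy is therefore
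\[
n^{-1/2}+m^{-1/2}(d/n)^{3/4}.
\]
Root-$n$ accuracy takes $m\asymp1+d^{3/2}n^{-1/2}$ resamples.

For a H\"older ball of smoothness $\beta$ on $[0,1]^k$, bounded by $1/2$, we have $d_n(w)\asymp\min\{n,w^{-p}\}$ for small $w$, where $p=k/\beta$. If $p\le1$, the second term in \eqref{eq:Delta} is $O(n^{-1/2})$, and a bounded $m$ suffices. If $p>1$, the supremum is attained, up to constants, at $w\asymp\max\{(nm)^{-1/(1+p)},n^{-1/p}\}$, which gives
\[
\Delta_{n,m}\asymp\min\big\{(nm)^{-1/(1+p)},\ n^{-1/(2p)}m^{-1/2}\big\}.
\]
Thus, Lipschitz functions of two variables already require $m\asymp\sqrt n$.

For all functions from $[0,1]$ to $[-1/2,1/2]$, we have $\Delta_{n,m}\asymp m^{-1/2}$. Root-$n$ accuracy then takes as many resamples as there are observations.

\section{Resampling Residuals}

The map $f\mapsto Y_j(f)$ jumps, and the lower bounds exploit the jumps. They can be avoided by randomizing the observed labels instead of rounding the artificial ones. Let $V_1,\dots,V_n$ be independent uniform variables on $(0,1)$, independent of everything else, and define
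\[
\widetilde Y_{i0}(f)=2V_iY_i+(2V_i-1)f_i,\qquad \widetilde Y_{ij}(f)=f_i+2U_{ij},\quad j\in[m-1].
\]
The variable $(\widetilde Y_{i0}(f)-f_i)/2$ is a randomized quantile residual \cite{DS} on the scale $(-1,1)$. With the estimator of Section \ref{sec:cube}, let $\reg^{(3)}$ consist of the candidates for which $Z_0(f)$ has rank at most $m-r$ among
\[
Z_j(f)=\|f-\hat f(\widetilde Y_j(f))\|_n,\qquad j=0,\dots,m-1 .
\]
The random numbers are still drawn once and shared by all candidates.

\begin{theorem}\label{thm:residual}
For every class, all inputs, every admissible $\eps$ and every $m$, the region $\reg^{(3)}$ has coverage exactly $1-\alpha$, and
\[
\PP\big(\rad(\reg^{(3)})>\rho\big)\le(2/\alpha)\,e^{-cn\rho^2}\qquad\text{for all }\rho\ge C\eps .
\]
\end{theorem}

The proof is in Appendix \ref{app:residual}. For instance, $19$ resamples give an exact $95\%$ region whose radius is optimal up to a constant for every class covered by Proposition \ref{prop:minimax}.

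\section{Discussion}

We determined what a shared stem sample costs when labels are resampled. The radius obeys a cube root law, and the accuracy of averages is governed by \eqref{eq:Delta}. In both cases a number of resamples polynomial in $n$ can be necessary, whatever ranking function is used. Resampling residuals removes the first loss.

The results have some limits. The cube root law is sharp in the worst case over classes with a given Le Cam radius, and individual classes can do better. The bounds for averages are sharp for each class satisfying A3, but only up to logarithmic factors. Theorem \ref{thm:residual} concerns the radius and makes no claim of optimality for averages. Our upper bounds measure distances on the observed inputs, and the nets they use need not be efficiently computable. Finding the optimal radius of rank regions for each individual class and design remains open.

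\appendix

\section{Proofs of Proposition \ref{prop:minimax} and Theorem \ref{thm:upper}}\label{app:upper}

For $f,g\in[-1/2,1/2]^n$, bounding each coordinate by its $\chi^2$ divergence shows that the laws of the labels satisfy
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_f,P_g)\le\tfrac43\,n\|f-g\|_n^2 .
\end{equation}
If $\|f-g\|_n=1/(4\sqrt n)$, Pinsker's inequality makes the total variation distance smaller than $1/4$. A region with coverage at least $1/2$ then contains $g$ with probability at least $1/4$ when $f$ is true. We call this the \emph{two-point bound}.

\begin{proof}[Proof of Proposition \ref{prop:minimax}]
If $n(\eps^*)^2\le20$, use convexity and the two-point bound. Otherwise, $\eps=\eps^*/2$ is not admissible and $n\eps^2>5$. So, for some $\delta\ge\eps$, there is a $\delta/2$-separated subset of $K$ with diameter at most $2\delta$ and more than $e^{n\eps^2}$ points. Contract it towards one of its points by the factor $\eps/(8\delta)$. The new set lies in $K$, is $\eps^*/32$-separated, and has pairwise divergences at most $n\eps^2/12$.

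If the claim failed at each of these points, the region would contain the true one and no other with probability above $1/4$. By Fano's inequality, the average of these probabilities is at most $1/12+(\log2)/5<1/4$, a contradiction.
\end{proof}

The proof of Theorem \ref{thm:upper} uses three lemmas. Every point of $K$ is within $2\eps$ of $\CN$. Moreover, for $a\in\CN$ the inequality $\|y-\hat f(y)\|\le\|y-a\|$ reads
\begin{equation}\label{eq:basic}
\langle u,y-a\rangle\ge\|u\|^2/2,\qquad\text{where }u=\hat f(y)-a .
\end{equation}

\begin{lemma}\label{lem:sum}
For $z\in\RR^n$, $\theta\in(0,1]$ and $\rho\ge16\eps/\theta$,
\[
\sum_{a\in\CN:\ \|a-z\|_n\ge\rho}e^{-\theta\|a-z\|^2}\le e^{-\theta n\rho^2/2}.
\]
\end{lemma}

\begin{proof}
For $\delta\ge\eps$, the part of $K$ in any ball of radius $\delta$ is covered by at most $e^{n\eps^2}$ balls of radius $\delta/2$. After $\lfloor\log_2(\delta/\eps)\rfloor+1\le2\delta/\eps$ halvings the radius is below $\eps$, and each ball holds at most one point of $\CN$. Hence $|\CN\cap B(z,\delta)|\le e^{2n\eps\delta}$. Splitting into shells $k\rho\le\|a-z\|_n<(k+1)\rho$ bounds the sum by
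\[
\sum_{k\ge1}e^{4kn\eps\rho-\theta k^2n\rho^2}\le\sum_{k\ge1}e^{-3k\theta n\rho^2/4}.
\]
The claim follows, since $\theta n\rho^2\ge256$.
\end{proof}

\begin{lemma}\label{lem:ls}
Let $g\in K$, and let $\xi$ have independent, centered coordinates with $|\xi_i|\le4$. For $\rho\ge C\eps$, except with probability $e^{-cn\rho^2}$, we have $\|\hat f(g+\xi+h)-g\|_n<\rho$ for all $h$ with $\|h\|_n\le2\eps$.
\end{lemma}

\begin{proof}
Fix $a\in\CN$ within $2\eps$ of $g$. If the conclusion fails for some $h$, then $u=\hat f(g+\xi+h)-a$ has $\|u\|_n\ge\rho/2\ge16\eps$. By \eqref{eq:basic},
\[
\langle u,\xi\rangle\ge\|u\|^2/2-4\eps\sqrt n\,\|u\|\ge\|u\|^2/4 .
\]
For fixed $u$, Hoeffding's inequality bounds the probability of this by $e^{-\|u\|^2/512}$. Sum over $u\in\CN-a$ using Lemma \ref{lem:sum}.
\end{proof}

For $a\in\CN$, put $\Gamma_{ij}=|a_i+U_{ij}|$. These variables are independent and at most $2$, and $\PP(\Gamma_{ij}\le x)\le x$. The labels $Y_{ij}(f)$ and $Y_{ij}(a)$ can differ only if $\Gamma_{ij}\le|f_i-a_i|$. The next lemma is the source of the cube root.

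\begin{lemma}\label{lem:flips}
Let
\[
W(a)=\sup_{\|f-a\|_n\le2\eps}\ \sum_{i=1}^n\sum_{j=1}^{m-1}\Gamma_{ij}\,\BI(\Gamma_{ij}\le|f_i-a_i|).
\]
Then $\log\EE e^{W(a)}\le Cnm\big(\eps^2+(\eps^2/m)^{2/3}\big)$.
\end{lemma}

\begin{proof}
Let $\lambda=2e^3m+(m/\eps^2)^{1/3}$. We have $W(a)\le4\lambda n\eps^2+\sum_i\zeta_i$, with the independent variables
\[
\zeta_i=\sup_{w\ge0}\Big(\sum_j\Gamma_{ij}\BI(\Gamma_{ij}\le w)-\lambda w^2\Big)\ge0 .
\]
Fix $i$, and let $\Gamma_{(k)}$ be the $k$th smallest of the $\Gamma_{ij}$. If $\zeta_i>0$, then $\zeta_i\le k\Gamma_{(k)}-\lambda\Gamma_{(k)}^2$ for some $k$. For this $k$ we have $\Gamma_{(k)}\le k/\lambda$ and $\zeta_i\le\min\{k^2/\lambda,2k\}$. Also,
\[
\PP(\Gamma_{(k)}\le k/\lambda)\le\binom mk(k/\lambda)^k\le(em/\lambda)^k .
\]
Using $e^x-1\le xe^x$, and $\sum_kk^2x^k\le12x$ for $0\le x\le1/2$, we obtain
\[
\EE e^{\zeta_i}-1\le\sum_{k\ge1}\frac{k^2}\lambda\Big(\frac{e^3m}\lambda\Big)^k\le\frac{12e^3m}{\lambda^2}.
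\]
Thus $\log\EE e^{W(a)}\le4\lambda n\eps^2+12e^3nm/\lambda^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The coverage follows from Lemma \ref{lem:rank}. By Lemma \ref{lem:ls}, except with probability $e^{-cn\rho^2}$, we have $\|\hat f(Y)-f^*\|_n\le\rho/4$. Suppose that this holds, and that some $f\in\reg^{(1)}$ has $\|f-f^*\|_n>\rho$.

Choose $a\in\CN$ within $2\eps\le\rho/8$ of $f$, and put $R=\|a-f^*\|_n\ge7\rho/8$. By \eqref{eq:accept}, there is a set $J$ of $r$ indices for which the vectors $u_j=\hat f(Y_j(f))-a$ satisfy
\[
\|u_j\|_n\ge Z_0(f)-2\eps\ge R-4\eps-\rho/4\ge R/3 .
\]
Let $S=\sum_{j\in J}\|u_j\|^2$, so that $S\ge\alpha mn\rho^2/12$. In each coordinate,
\[
u_{ij}\big(Y_{ij}(f)-Y_{ij}(a)\big)\le2|u_{ij}|\,\BI\big(\Gamma_{ij}\le|u_{ij}|/128\big)+256\,\Gamma_{ij}\,\BI\big(\Gamma_{ij}\le|f_i-a_i|\big).
\]
Summing \eqref{eq:basic} over $j\in J$ therefore gives
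\begin{equation}\label{eq:three}
S/2\le A_1+2A_2+256\,W(a),
\end{equation}
where
\[
A_1=\sum_{j\in J}\langle u_j,Y_j(a)-a\rangle,\qquad A_2=\sum_{j\in J}\sum_i|u_{ij}|\,\BI\big(\Gamma_{ij}\le|u_{ij}|/128\big).
\]

Inequality \eqref{eq:three} no longer involves $f$. We bound its probability for fixed $a$, $J$ and $(u_j)_{j\in J}$. It requires $A_1\ge S/8$, or $A_2\ge S/16$, or $W(a)\ge S/1024$.
\begin{itemize}
\item Hoeffding's inequality gives $\PP(A_1\ge S/8)\le e^{-S/128}$.
\item Since $e^x-1\le4x$ on $[0,2]$, we have $\EE e^{A_2}\le e^{S/32}$. Hence $\PP(A_2\ge S/16)\le e^{-S/32}$.
\item If $C_\alpha$ is large enough, Lemma \ref{lem:flips} and the condition on $\rho$ give $\log\EE e^{W(a)}\le S/2048$. Hence $\PP(W(a)\ge S/1024)\le e^{-S/2048}$.
\end{itemize}
So \eqref{eq:three} has probability at most $3\prod_{j\in J}e^{-\|u_j\|^2/2048}$. By Lemma \ref{lem:sum}, the sum of these bounds over $J$ and over all $u_j\in\CN-a$ with $\|u_j\|_n\ge R/3$ is at most $3\cdot2^me^{-crnR^2}$. This is at most $e^{-cnR^2/2}$ for large $C_\alpha$, because $m=r/\alpha$ and $n\eps^2\ge1$. A final application of Lemma \ref{lem:sum}, to the sum over $a$ with $\|a-f^*\|_n\ge7\rho/8$, completes the proof.
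\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For each vector of $K_\eps$, fix a candidate with those values. Let $b=(\eps^2/(4m))^{1/3}$. Since
\[
\max\{\eps,b/\sqrt2\}\ge\tfrac14\big(\eps+(\eps^2/m)^{1/3}\big),
\]
it is enough to find an accepted candidate whose norm is at least this maximum.

Suppose first that $b/\sqrt2\le\eps$. Here a standard mixture argument applies, as in \cite{Bar}. Draw uniform signs $\sigma\in\{\pm1\}^n$, and then draw labels with mean $\eps\sigma\in K_\eps$. The region contains $\eps\sigma$ with probability $1-\alpha\ge1/2$. Marginally, the labels are uniform, as they are under $f^*=0$. Since $\|\eps\sigma\|_n=\eps$, the claim follows.

Now suppose that $b/\sqrt2>\eps$. As $\eps^2=4mb^3$, this means $4mb<1/2$. Define
\[
I=\big\{i:\ \min_j|U_{ij}|\le b\big\},\qquad g_i=b\,\BI(i\notin I).
\]
We have $\EE|I|\le nmb$, so $|I|\le4nmb$ with probability at least $3/4$. On this event,
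\[
\|g-\bar g\|_n^2\le\|g-b\|_n^2\le4mb^3=\eps^2,\qquad\|g\|_n^2\ge b^2/2 .
\]
In particular, $g\in K_\eps$.

For all $i$ and $j$ we have $Y_{ij}(g)=\sign(U_{ij})$. Indeed, $g_i=0$ if $i\in I$, while $|U_{ij}|>b=g_i$ if $i\notin I$. Now condition on all the absolute values $|U_{ij}|$. They determine $g$, and hence the ranking function $\psi_g$, and they are independent of the signs of the $U_{ij}$, of $Y$ and of $\pi$. So $Y,Y_1(g),\dots,Y_{m-1}(g)$ are conditionally independent uniform sign vectors. By Lemma \ref{lem:rank}, the candidate $g$ is accepted with conditional probability $1-\alpha$ whenever $|I|\le4nmb$. The total probability is at least $\frac34(1-\alpha)\ge\frac38$. \qed

\medskip
The second case also applies to i.i.d.\ inputs and the population norm. Let $Q$ be uniform on $n$ points, and let $\CF$ consist of the functions with $|f|\le1/2$ and $\mathrm{Var}_Q(f)\le\eps^2$. Take $g=0$ on $\{X_i:i\in I\}$ and $g=b$ elsewhere. This set has $Q$-measure at most $|I|/n$, so the same proof gives an accepted $g$ with $\|g\|_{L_2(Q)}\ge b/\sqrt2$, with probability at least $3/8$.

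\section{Proof of Theorem \ref{thm:avgupper}}\label{app:avgupper}

\emph{Covers.} Let $H(w)=C\ell^2d_n(w/4)$. This function is nonincreasing, and it vanishes for $w>4$. By Theorem \ref{thm:cover}, for $w\ge1/(2\sqrt n)$ the set $K$ has a $w$-cover $\CN_w\subseteq[-1,1]^n$ in the maximum norm with $\log|\CN_w|\le H(w)$. In this appendix we put
\[
\eps=2\inf\{w\ge n^{-1/2}:H(w)\le nw^2\},\qquad\phi(w)=\min\big\{w,\sqrt{wH(w)/(nm)}\big\}.
\]
Then $2n^{-1/2}\le\eps\le8$ and $H(\eps)\le n\eps^2$. Moreover,
\begin{equation}\label{eq:below}
w<\sqrt{H(w)/n}\qquad\text{for }n^{-1/2}\le w<\eps/2 .
\end{equation}
In this range, $\phi(w)$ is also at most $m^{-1/2}(H(w)/n)^{3/4}$. Comparing with \eqref{eq:Delta} at the scale $w/4$ gives $\phi(w)\le C\ell^{3/2}\Delta_{n,m}$. Since $\phi(w)\le w$ and $\phi(w)\le4\phi(w/4)$, it follows that
\begin{equation}\label{eq:phi}
\phi(w)\le C\big(n^{-1/2}+\ell^{3/2}\Delta_{n,m}\big)\qquad\text{for all }0<w\le\eps .
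\end{equation}

\emph{The region.} Let $\hat f(y)$ now be a point of $\CN_\eps$ closest to $y$ in the Euclidean norm, and let $\rho=C_\alpha\eps$. We define $\reg^{(2)}$ by the statistic
\[
T(y,f)=\begin{cases}|L(y-f)|&\text{if }\|\hat f(y)-f\|_n\le\rho,\\ 3&\text{otherwise.}\end{cases}
\]

\emph{Good columns.} Call $j\in[m-1]$ good if
\[
\sup_{f\in K}\|\hat f(Y_j(f))-f\|_n\le\rho\qquad\text{and}\qquad|L(Y_j(f^*)-f^*)|\le C_\alpha n^{-1/2}.
\]
We show that a column is good with probability at least $1-\alpha/100$. Let $a,a'\in\CN_\eps$, $u=a'-a$ and $\|f-a\|_\infty\le\eps$. By monotonicity,
\[
u_iY_{ij}(f)\le u_i\sign\big(a_i+\eps\sign(u_i)+U_{ij}\big).
\]
The right side does not depend on $f$, and its mean is at most $u_ia_i+\eps|u_i|$. By Hoeffding's inequality and a union bound over pairs, with probability at least $1-e^{-t}$, all such $a,a',f$ satisfy
\[
\langle u,Y_j(f)-a\rangle\le\eps\sqrt n\,\|u\|+\|u\|\sqrt{4n\eps^2+2t}.
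\]
Together with \eqref{eq:basic}, this gives $\|\hat f(Y_j(f))-f\|_n\le3\eps+2\sqrt{4\eps^2+2t/n}$ for all $f\in K$. Take $t=\log(200/\alpha)$, and use Hoeffding's inequality once more for the second condition.

By Markov's inequality, and since $Y$ is distributed as $Y_1(f^*)$, the following holds with probability at least $0.97$:
\begin{equation}\label{eq:good}
\begin{gathered}
\text{fewer than $r/2$ columns are not good},\\
\|\hat f(Y)-f^*\|_n\le\rho,\qquad|L(Y-f^*)|\le C_\alpha n^{-1/2}.
\end{gathered}
\end{equation}

\emph{Chaining.} Let $s=\lceil r/2\rceil$. For $J\subseteq[m-1]$ with $|J|=s$ and signs $(\tau_j)_{j\in J}$, define
\[
G(g)=\frac1s\sum_{j\in J}\tau_j\,L(Y_j(g)-g),\qquad g\in[-1,1]^n .
\]
There are at most $3^m$ such processes. The labels $Y_{ij}(g)$ and $Y_{ij}(g')$ differ with probability $|g_i-g_i'|/2$. So if $n^{-1}\sum_i|g_i-g_i'|\le w$, Bernstein's inequality gives, with probability at least $1-2e^{-t}$,
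\begin{equation}\label{eq:link}
|G(g)-G(g')|\le C_\alpha\Big(\sqrt{\frac{wt}{nm}}+\frac t{nm}\Big).
\end{equation}

Let $w_k=2^{-k}\eps$. Let $k_*$ be the first $k\ge0$ for which $w_k\le n^{-1/2}$ or $H(w_{k+1})>8nmw_{k+1}$. Then $k_*\le C\ell$ and $w_{k_*}\ge1/(2\sqrt n)$, and
\begin{equation}\label{eq:stop}
H(w_k)\le8nmw_k\quad\text{for }k\le k_*,\qquad w_{k_*}\le n^{-1/2}+2\phi(w_{k_*+1}).
\end{equation}
For $f\in K\cap B(f^*,2\rho)$, let $f^{(k)}\in\CN_{w_k}$ be within $w_k$ of $f$ in the maximum norm, and put $f^{(-1)}=f^*$. There are at most $e^{2H(w_k)}$ possible pairs $(f^{(k-1)},f^{(k)})$, and each has mean absolute difference at most $C_\alpha w_k$. Apply \eqref{eq:link} to all of them with $t=t_k=2H(w_k)+Cm\ell$. By \eqref{eq:stop}, the resulting bound for the $k$th link is at most $C_\alpha(\phi(w_k)+\ell n^{-1/2})$.

For the remainder, with $w=w_{k_*}$ and $g=f^{(k_*)}$, we have
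\[
|G(f)-G(g)|\le w+\frac2{sn}\sum_{j\in J}\sum_i\BI(|g_i+U_{ij}|\le w).
\]
Each indicator has mean at most $w$. For fixed $g$, Bernstein's inequality bounds the right side by $C_\alpha(w+t_{k_*}/(nm))$, except with probability $2e^{-t_{k_*}}$.

If the constant in $t_k$ is large enough, all these bounds hold together, for all processes $G$, with probability at least $0.95$. Summing them and using \eqref{eq:phi} and \eqref{eq:stop} yields
\begin{equation}\label{eq:chain}
\sup_{f\in K\cap B(f^*,2\rho)}|G(f)-G(f^*)|\le C_\alpha\ell^3\big(n^{-1/2}+\Delta_{n,m}\big).
\end{equation}

\emph{Conclusion.} Suppose that \eqref{eq:good} and \eqref{eq:chain} hold, and let $f\in\reg^{(2)}$. Among the $r$ indices in \eqref{eq:accept}, there is a set $J$ of $s$ good ones. Their reference variables are at most $2$, so $T(Y,f)\le2$. Hence $\|\hat f(Y)-f\|_n\le\rho$ and $\|f-f^*\|_n\le2\rho$. The radius bound follows, because either $\eps<4n^{-1/2}$, or \eqref{eq:below} applies to $w=\eps/4$.

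Finally, let $\tau_j$ be the sign of $L(Y_j(f)-f)$. Averaging the inequalities \eqref{eq:accept} over $J$ gives $|L(Y-f)|\le G(f)$. Therefore
\[
|L(f-f^*)|\le|L(Y-f^*)|+|G(f^*)|+|G(f)-G(f^*)| .
\]
The first two terms are at most $C_\alpha n^{-1/2}$, and the third is bounded by \eqref{eq:chain}. \qed

\section{Proof of Theorem \ref{thm:avglower}}\label{app:avglower}

The following lemma shows that, by choosing between two values after seeing the stem sample, one can make the simulated labels look like independent draws with a shifted mean.

\begin{lemma}\label{lem:forge}
There is an absolute constant $c_0\in(0,1)$ with the following property. Let $N\ge1$, $t\ge1$, $p\in[1/4,3/4]$, $w>0$, $|z|+2w\le1/2$ and
\[
0<b\le c_0\min\big\{w/t,\ \sqrt{w/(Nt)}\big\}.
\]
Let $U$ be uniform on $(-1,1)^N$, and let $\xi^\pm=\sign(z\pm w+U)$, coordinatewise. Using $U$ and independent randomness, one can draw a sign $\sigma$ such that the law of $(\sigma,\xi^\sigma)$ is within total variation distance $Cw^{-1/2}e^{-t/2}$ of the following law: $\sigma=+1$ with probability $p$, and given $\sigma$, the $N$ labels are independent with mean $z+\sigma w+b$.
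\end{lemma}

\begin{proof}
We first find a selection ``probability'' that gives the target law exactly, but may leave $[0,1]$. Then we show that it rarely does.

\emph{One coordinate.} Put $\mu_\pm=z\pm w$, $\nu_\pm=(1-\mu_\pm^2)^{1/2}$ and $\varphi_i^\pm=(\xi_i^\pm-\mu_\pm)/\nu_\pm$. The pair $(\xi_i^+,\xi_i^-)$ has three states. In two of them the labels agree, and the third has probability $w$. The correlation $\kappa=\EE\varphi_i^+\varphi_i^-$ is positive, and
\[
\kappa^2=\frac{(1-\mu_+)(1+\mu_-)}{(1+\mu_+)(1-\mu_-)},\qquad\text{so}\qquad\kappa\ge1-4w,\quad\kappa^2\le1-w .
\]
Since the labels are binary, $\EE[\varphi_i^\pm\mid\xi_i^\mp]=\kappa\varphi_i^\mp$. We always have $|\varphi_i^\pm|\le\sqrt3$, and $|\varphi_i^\pm-\kappa\varphi_i^\mp|\le Cw$ when the labels agree.

\emph{An exact solution.} Define $\Lambda_\pm(\gamma)=\prod_i(1+\gamma\varphi_i^\pm)$ and $\beta_\pm=b/\nu_\pm\le2b$. Then $\Lambda_\pm(\beta_\pm)$ is the density, relative to the law of $\xi^\pm$, of independent labels with mean $\mu_\pm+b$. Also $\EE[\Lambda_\pm(\gamma)\mid\xi^\mp]=\Lambda_\mp(\kappa\gamma)$. As in the method of alternating projections, set
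\[
A_\pm(\gamma)=\Lambda_\pm(\gamma)-\Lambda_\mp(\kappa\gamma),\qquad S_\pm=\sum_{k\ge0}A_\pm(\kappa^{2k}\beta_\pm).
\]
The series converges uniformly, since there are finitely many states and $A_\pm(\gamma)=O(\gamma)$. We have
\[
\EE[A_\pm(\gamma)\mid\xi^\mp]=0,\qquad\EE[A_\pm(\gamma)\mid\xi^\pm]=\Lambda_\pm(\gamma)-\Lambda_\pm(\kappa^2\gamma).
\]
By telescoping, $\EE[S_\pm\mid\xi^\mp]=0$ and $\EE[S_\pm\mid\xi^\pm]=\Lambda_\pm(\beta_\pm)-1$. So the variable $q=p+pS_+-(1-p)S_-$ satisfies
\begin{equation}\label{eq:exact}
\EE[q\mid\xi^+]=p\,\Lambda_+(\beta_+),\qquad\EE[1-q\mid\xi^-]=(1-p)\,\Lambda_-(\beta_-).
\end{equation}

\emph{The range of $q$.} By Bernstein's inequality, there is an event $E$ of probability at least $1-6e^{-t}$ on which each of the three states occurs $N\eta$ times, up to an error of $\sqrt{2N\eta t}+t$. Here $\eta$ is the probability of the state.

Let $0\le\gamma\le2b$. For small $c_0$, the variable $\log(1+\gamma\varphi_i^\pm)$ has absolute value at most $C\gamma$, and its mean has absolute value at most $C\gamma^2$. Thus, on $E$,
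\[
|\log\Lambda_\pm(\gamma)|\le C\big(N\gamma^2+\gamma\sqrt{Nt}+\gamma t\big)\le1 .
\]
The ratio $\Lambda_\pm(\gamma)/\Lambda_\mp(\kappa\gamma)$ is the product of the factors $1+\zeta_i$, where
\[
\zeta_i=\frac{\gamma(\varphi_i^\pm-\kappa\varphi_i^\mp)}{1+\kappa\gamma\varphi_i^\mp}.
\]
Conditioning on $\xi_i^\mp$ shows that $\EE\zeta_i=0$. We have $|\zeta_i|\le C\gamma w$ in the two agreeing states and $|\zeta_i|\le C\gamma$ in the third. Hence $|\EE\log(1+\zeta_i)|\le C\EE\zeta_i^2\le C\gamma^2w$. Summing $\log(1+\zeta_i)$ state by state, and using that the exponential is Lipschitz on $[-1,1]$, we get on $E$
\[
|A_\pm(\gamma)|\le C\gamma\big(Nbw+\sqrt{Nwt}+t\big).
\]
Since $\sum_k\kappa^{2k}\beta_\pm\le2b/w$, it follows that on $E$
\[
|S_\pm|\le C\big(Nb^2+b\sqrt{Nt/w}+bt/w\big)\le1/4
\]
for small $c_0$. Thus $q\in[0,1]$ on $E$.

\emph{Truncation.} Given $U$, let $\sigma=+1$ with probability $q$ on $E$, and with probability $p$ off $E$. By \eqref{eq:exact}, the total variation distance from the target law is at most $2\,\EE[|q-p|\,\BI(E^c)]$. For $\gamma\le2b$ we have
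\[
\EE(\Lambda_\pm(\gamma)-1)^2=(1+\gamma^2)^N-1\le2N\gamma^2 .
\]
So the $L_2$ norm of $S_\pm$ is at most $Cb\sqrt N/w\le Cw^{-1/2}$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avglower}]
Choose $w_0$ at which the minimum in \eqref{eq:Delta} is at least $\Delta_{n,m}/2>0$. Let $x_1,\dots,x_D$ be $w_0$-shattered with levels $z_k$, where $D=d_n(w_0)$.

The restrictions of $\CF$ to these points contain the cube $\prod_k[z_k-w_0,z_k+w_0]$. Indeed, for any $\theta\in\RR^D$, the function that realizes the signs of $\theta$ satisfies $\sum_k\theta_k(f(x_k)-z_k)\ge w_0\|\theta\|_1$. So no point of the cube can be separated from the convex hull of the $2^D$ shattering functions. Fix one candidate for each point of the cube.

With a large absolute constant $C_1$ and a small one $c_1\le1/20$, put
\[
t=C_1\ell,\qquad M=\frac{8tn}D,\qquad w=c_1\min\Big\{w_0,\frac1{\sqrt{Mt}}\Big\},\qquad b=c_0\min\Big\{\frac wt,\sqrt{\frac w{mMt}}\Big\}.
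\]
Since $w\ge(c/t)\min\{w_0,\sqrt{D/n}\}$ and $D\le n$, we have $b\ge c\,\ell^{-2}\Delta_{n,m}$.

If $b<n^{-1/2}$, let $Q$ be the point mass at an $n^{-1/2}$-shattered point. The two-point bound gives $\dev(\reg)\ge1/(4\sqrt n)$ with probability at least $1/4$, which is enough. From now on $w\ge b\ge n^{-1/2}$, and it suffices to obtain $\dev(\reg)\ge b/2$.

\emph{The inputs and the true function.} Let $Q$ be uniform on $x_1,\dots,x_D$, and let $M_k$ be the number of inputs equal to $x_k$. The binomial tail bound $\PP(M_k\ge M)\le(en/(DM))^M\le e^{-t}$ shows that $\max_kM_k\le M$, except with probability $ne^{-t}$. Condition on such inputs.

Draw uniform signs $\sigma^*\in\{\pm1\}^D$, and let the true function have the values
\[
f^*(x_k)=z_k+\sigma_k^*w+b .
\]
Given $Y$, the signs $\sigma^*_k$ are independent. Let $p_k$ be the posterior probability that $\sigma_k^*=+1$. Given $\sigma^*$, the log odds of $p_k$ is a sum of $M_k$ independent terms, each bounded in absolute value by $Cw$, and with means bounded in absolute value by $Cw^2$. By Hoeffding's inequality, except with probability $2e^{-t}$, its absolute value is at most $C(Mw^2+w\sqrt{Mt})$. This is at most $\log3$ for small $c_1$. Thus all $p_k$ lie in $[1/4,3/4]$, except with probability $2ne^{-t}$.

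\emph{The false candidate.} Given such a $Y$, apply Lemma \ref{lem:forge} with $z=z_k$ and $p=p_k$ to the $N=(m-1)M_k$ stem variables that belong to $x_k$, independently for each $k$. If $M_k=0$, draw $\sigma_k$ uniformly. For the exceptional values of $Y$, choose $\sigma$ arbitrarily. This only adds a random variable to the probability space, and it does not alter the data or the stem sample. Let $g_\sigma$ be the candidate with values
\[
g_\sigma(x_k)=z_k+\sigma_kw .
\]

Compare the law of $(Y,\sigma,Y_1(g_\sigma),\dots,Y_{m-1}(g_\sigma))$ with the following ideal law. The vector $Y$ has its marginal law, $\sigma$ is drawn from the posterior of $\sigma^*$ given $Y$, and given both, all remaining labels are independent with means $g_\sigma+b$. By the lemma, the total variation distance between the two laws is at most
\[
2ne^{-t}+Cn^{5/4}e^{-t/2}.
\]
Choose $C_1$ so that this quantity plus $ne^{-t}$ is at most $0.05$ for all $n$.

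By Bayes' formula, under the ideal law $\sigma$ is uniform, and given $\sigma$ all $m$ label vectors, including $Y$, are i.i.d.\ with mean $g_\sigma+b$. By Lemma \ref{lem:rank}, under this law $g_\sigma$ is accepted with probability $1-\alpha\ge1/2$.

\emph{Its average.} We have
\[
L(f^*)-L(g_\sigma)=b+\frac wn\sum_kM_k\sigma_k^*-\frac wn\sum_kM_k\sigma_k .
\]
For uniform signs, each of the last two terms has mean zero and variance at most $w^2M/n\le c_1^2/n$. By Chebyshev's inequality, each exceeds $1/(4\sqrt n)\le b/4$ in absolute value with probability at most $16c_1^2\le0.05$. We use this for $\sigma^*$ under the actual law, and for $\sigma$ under the ideal law.

Altogether, $\dev(\reg)\ge b/2$ with probability at least $0.5-0.15>1/4$. This probability is an average over $\sigma^*$, so the bound holds for at least one fixed $f^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:residual}}\label{app:residual}

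The variable $(\widetilde Y_{i0}(f^*)-f_i^*)/2$ equals $-f_i^*+V_i(Y_i+f_i^*)$. With probability $(1+f_i^*)/2$ it is uniform on $(-f_i^*,1)$, and otherwise it is uniform on $(-1,-f_i^*)$. So it is uniform on $(-1,1)$. Hence the vectors $\widetilde Y_j(f^*)$, $j=0,\dots,m-1$, are i.i.d., and Lemma \ref{lem:rank} gives the exact coverage.

Every $f$ with $\|f-f^*\|_n>\rho\ge16\eps$ is within $2\eps$ of some $a\in\CN$ with $R=\|a-f^*\|_n\ge7\rho/8$. Fix such an $a$, and note that $2\eps\le R/7$. The vector $\widetilde Y_0(a)-f^*$ has independent, centered coordinates bounded by $4$. Moreover,
\[
\|\widetilde Y_0(f)-\widetilde Y_0(a)\|_n\le\|f-a\|_n,\qquad\widetilde Y_j(f)=a+2U_j+(f-a)\quad\text{for }j\ge1 .
\]
Apply Lemma \ref{lem:ls} with radius $R/4$, first with $g=f^*$ and then with $g=a$. Except with probability $e^{-cnR^2}$, all $f\in K\cap B(a,2\eps)$ satisfy
\[
Z_0(f)>R-2\eps-R/4>R/2 .
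\]
For each $j\ge1$, except with the same probability, they all satisfy
\[
Z_j(f)<R/4+2\eps<R/2 .
\]
By Markov's inequality, the latter fails for $r$ or more indices with probability at most $\alpha^{-1}e^{-cnR^2}$. By \eqref{eq:accept}, the region therefore meets $B(a,2\eps)$ with probability at most $(2/\alpha)e^{-cnR^2}$. Summing over $a$ with Lemma \ref{lem:sum} proves the theorem. \qed

\section{Standard Results Used in the Proofs}

Let $\xi_1,\dots,\xi_n$ be independent and centered. If $\xi_i$ lies in an interval of length $2B_i$, then \emph{Hoeffding's inequality} states that, for $x>0$,
\[
\PP\Big(\sum_i\xi_i\ge x\Big)\le\exp\Big(-\frac{x^2}{2\sum_iB_i^2}\Big).
\]
If $|\xi_i|\le B$ and $\sum_i\EE\xi_i^2\le\nu$, then \emph{Bernstein's inequality} gives, for $t>0$,
\[
\PP\Big(\Big|\sum_i\xi_i\Big|>\sqrt{2\nu t}+Bt\Big)\le2e^{-t}.
\]
If $M\ge2$ distributions have pairwise Kullback--Leibler divergences at most $\kappa$, then by \emph{Fano's inequality} no randomized rule identifies the true one with average probability above $(\kappa+\log2)/\log M$.

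The covering bound below is due to Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}; see also \cite[Theorem 12.8]{AB}.

\begin{theorem}\label{thm:cover}
Let $K\subseteq[-1,1]^n$ and $0<w\le1$. If $K$, viewed as a class of functions on $[n]$, does not $w/4$-shatter more than $d$ coordinates, then it has a $w$-cover in the maximum norm with at most $\exp(Cd\log^2(en/w))$ points.
\end{theorem}

For $w>1$, the zero vector alone is a cover.

\end{document}
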